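# No-Regret Caching with Hashed Noise: Θ(C)-wise Independence, or Ten Random Words

Claude

*Autonomous unpublished manuscript*

***Abstract*—Follow-the-Perturbed-Leader (FTPL) caching adds a random number to the request count of every file. A cache that cannot store these numbers must regenerate them by hashing. We determine how much independence the hash needs. Consider a cache of size $C$, a large catalog, a long horizon $T$ and the best noise distribution. Pairwise or 3-wise independence guarantees regret $\Theta(T^{3/5}C^{2/5})$, and $k$-wise independence with $k\ge4$ guarantees $\Theta(\sqrt{CT}\,(1+C/k)^{1/4})$. Independence alone therefore guarantees the optimal regret $O(\sqrt{CT})$ only when $k=\Omega(C)$. We then construct a hash that attains the optimal regret with ten random words and constant evaluation time.**

***Index Terms*—caching, regret, Follow-the-Perturbed-Leader, hashing, limited independence.**

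## I. Introduction

A no-regret caching policy collects almost as many hits as the best static cache on every request sequence [2]. For a cache of size $C$ and $T$ requests, the best possible regret has order $\sqrt{CT}$ [2], [3]. FTPL [4] is among the simplest policies with such guarantees. It draws one noise value per file and caches the $C$ files with the largest sum of count and noise [3], [5].

Zhang, Alouf and Neglia [1] observe that per-file state is too expensive for large catalogs, and compress the counts with a Johnson–Lindenstrauss projection. The noise vector is just as long as the count vector, so they suggest regenerating its entries from a hash of the file index. However, the analyses of FTPL caching that we know of [1], [3], [5], [6] assume fully independent noise. This leaves a basic question: *which hash functions preserve the regret guarantee?*

The usual measure of a hash is its degree of independence $k$ [7]. The degree required is known for min-wise hashing and linear probing [8], [9], and was recently studied for samples consisting of many minima [10]. The min-wise results describe which keys receive the smallest values. Caching regret depends instead on a rare event, a near-tie between ranks $C$ and $C+1$ after arbitrary counts have been added.

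There are other ways to save randomness. Gradient-based policies can be rounded with few random numbers, but they maintain a fractional cache state [6]. Generalized FTPL shares noise among actions through a matrix designed for the problem [11]. Generic pseudorandom generators can imitate independent noise for $N$ files, using seeds of $O(\log^2(NT))$ bits [12] or $O(\log(NT)(\log\log(NT))^2)$ bits [13].

Our contributions, summarized in Table I, are the following:

- For every $k\ge2$ and all long horizons, we determine the regret guaranteed by $k$-wise independence, up to absolute constants. Changing the continuous noise distribution cannot avoid the loss.
- We show that pairwise independence costs only a constant factor when $T\le C^2$.
- We construct a *tilted hash* that gives regret $O(\sqrt{CT})$ with ten words of $O(\log(NT))$ bits and constant evaluation time.

**TABLE I:** Worst-case regret for long horizons and the best learning rate. Here $L=\ln(eN/C)$ for the exponential noise of [1], and $L=1$ for the best noise distribution.

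| Hash | Regret |
|---|---|
| Worst 2-wise or 3-wise independent | $\Theta(\min\{T^{3/5}(CL)^{2/5},\sqrt{NCLT}\})$ |
| Worst $k$-wise independent, $k\ge4$ | $\Theta(\sqrt{CLT}\,(1+C/k)^{1/4})$ |
| Tilted hash | $O(\sqrt{CLT})$ |

Section II gives the model and Section III the tilted hash. Section IV contains the upper bounds, and Section V gives traces on which they are attained. Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Description and Background

We use the model of [1], with $N\ge8C$ files. To isolate the effect of the noise, we assume exact counts. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

**Requests.** The sequence $g_1,\dots,g_T\in[N]$ is fixed in advance. We write $n_{t,j}$ for the number of requests for file $j$ up to time $t$.

**Hash.** A hash is a random vector $(U_1,\dots,U_N)$ whose entries are uniform on $(0,1)$. It is *$k$-wise independent* if any $k$ entries are independent.

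**Noise.** Fix an atomless distribution with tail function $\bar F$, and let $G(u)=\inf\{y:\bar F(y)\le u\}$. The noise of file $j$ is $\gamma_j=G(U_j)$. The function $G$ is strictly decreasing, and $\gamma_j>y$ exactly when $U_j<\bar F(y)$. Our upper bounds cover two distributions, both with density $f\le2$:

- *exponential*: $\bar F(y)=e^{-y}$ for $y\ge0$;
- *triangular*: $\bar F(y)=(1-y)^2$ for $0\le y\le1$.

We set $L=\ln(eN/C)$ for exponential noise and $L=1$ for every other distribution.

**Decision.** Given a learning rate $\eta$, the score of file $j$ is $X_{t,j}=n_{t,j}+\eta\gamma_j$. At request $t$, the cache holds the $C$ files with the largest scores $X_{t-1,j}$. Let $\tau_t$ be the smallest of these $C$ scores. Ties have probability zero for all hashes considered here.

**Swap.** Step $t$ is a swap if the requested file misses and then enters the cache, that is,
$$X_{t-1,g_t}<\tau_t<X_{t-1,g_t}+1.$$

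**Regret.** The regret $R_T$ is the sum of the $C$ largest counts $n_{T,j}$ minus the number of hits. For $T\ge C$, every policy has worst-case expected regret $\Omega(\sqrt{CT})$ [3]. Indeed, under uniform requests for $2C$ files, a policy expects at most $T/2$ hits. Keeping the more popular file from each of $C$ fixed pairs gives $T/2+\Omega(\sqrt{CT})$.

## III. The Tilted Hash Algorithm

A swap requires two nearly tied files with exactly $C-1$ files ahead of them. Pairwise independence controls how often near-ties occur, but says little about their rank. That rank is a sum of indicators, and under $k$-wise independence such a sum can take a single value with probability of order $1/\sqrt k$ [14], [15].

Algorithm 1 randomizes the rank directly. Lines 3–4 assign each file to one of four groups. Line 5 bends all hash values in a group by a shared random amount. Any two files leave at least two groups untouched, and the tilts of those groups spread out the rank of the pair.

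**Algorithm 1** FTPL with the tilted hash

> **Require:** capacity $C$, learning rate $\eta$, function $G$.
> 1. Draw $\alpha_0,\dots,\alpha_5$ uniformly from $[0,1)$ and $W_0,\dots,W_3$ uniformly from $[-\frac14,\frac14]$, all independently.
> 2. Whenever the noise of file $j$ is needed:
> 3. &emsp; $h_j:=4\cdot\mathrm{frac}\big(\sum_{s=0}^5\alpha_sj^s\big)$
> 4. &emsp; $b_j:=\lfloor h_j\rfloor$ and $V_j:=h_j-b_j$
> 5. &emsp; $U_j:=$ the root in $[0,1]$ of $u+W_{b_j}u(1-u)=V_j$
> 6. &emsp; $\gamma_j:=G(U_j)$
> 7. At request $t$, hold the $C$ files with the largest $n_{t-1,j}+\eta\gamma_j$.

The values $h_j$ are uniform on $[0,4)$ and 6-wise independent, because a nonsingular integer Vandermonde matrix preserves the uniform measure on the torus. We use no other property of them.

**Proposition 1.** *Each $U_j$ is uniform, and each pair of hash values has joint density at most 2.*

*Fix two files $g\ne j$ and condition on $(U_g,U_j)$. Given numbers $p_l\in[0,1]$ for the other files, let $S$ count those files with $U_l<p_l$, and put $v=\sum_lp_l(1-p_l)$. For an integer $s$, put $D=|s-\sum_lp_l|$. Then*
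$$\Pr(S=s)\le 64/v,\tag{1}$$
$$\Pr(S=s)=O(D^{-2})\quad\text{if }D\ge\max\{1,v/2\}.\tag{2}$$

*Proof.* The map in line 5 is increasing, so
$$U_l<p\iff V_l<p+W_{b_l}\,p(1-p).\tag{3}$$
The tilts have mean zero, hence $U_l$ is uniform. Given the tilts and their groups, two hash values are independent with densities at most $5/4$. This proves the first claim.

Now condition on $h_g,h_j$. Choose two groups $a,a'\notin\{b_g,b_j\}$, and condition on the tilts of the other two groups. This fixes $U_g,U_j$. The remaining $h_l$ are 4-wise independent, and they are independent of $W_a,W_{a'}$. We use the fact that a sum of 4-wise independent indicators with variance $\sigma^2$ has fourth central moment at most $\sigma^2+3\sigma^4$.

To prove (1), fix all the $h_l$, and let $\pi_a$ be the law of group $a$'s contribution to $S$ as $W_a$ varies. The contributions of groups $a$ and $a'$ are then independent, so
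$$\Pr(S=s)\le\tfrac12\,\mathbb E\big[\|\pi_a\|_2^2+\|\pi_{a'}\|_2^2\big].$$
The quantity $\mathbb E\|\pi_a\|_2^2$ is the probability that two independent tilts $W,W'$ give the same contribution. By (3), for fixed $W,W'$, the absolute difference of the contributions is a sum of 4-wise independent indicators with mean $\lambda=|W-W'|v/4$. By the fourth moment bound, it vanishes with probability at most $\min\{1,4/\lambda^2\}$. Since $|W-W'|$ has density at most 4,
$$\mathbb E\|\pi_a\|_2^2\le\frac{16}{v}\int_0^\infty\min\{1,4/\lambda^2\}\,d\lambda=\frac{64}{v}.$$

To prove (2), condition on all four tilts instead. By (3), the mean of $S$ is within $v/4\le D/2$ of $\sum_lp_l$, and its variance is at most $2v\le4D$. Hence $\Pr(S=s)\le16(4D+48D^2)/D^4$. □

## IV. Regret Guarantees

In this section the noise is exponential or triangular, and $\eta\ge1$. Define
$$\mu_t(x)=\sum_j\Pr(X_{t,j}>x),$$
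$$\delta_t(x)=\mu_t(x)-\mu_{t-1}(x)=\Pr(x-1<X_{t-1,g_t}\le x)\le2/\eta.$$
The first lemma is a truncated form of the be-the-leader argument [4].

**Lemma 1.** *Let $x_1=\lceil\eta L\rceil+1$, and let $K$ count the swaps with $\tau_t\ge x_1$. Then $\mathbb E R_T\le\mathbb EK+O(C\eta L)$.*

*Proof.* Let $\Psi_t$ be the sum of the $C$ largest values of $\max\{X_{t,j},x_1\}$. The noise is nonnegative, so $\Psi_T$ is at least the optimal static reward. Also,
$$\mathbb E\Psi_0\le Cx_1+\sum_j\mathbb E(\eta\gamma_j-x_1)^+\le Cx_1+C\eta.$$
Each step raises $\Psi$ by at most one. If a miss raises it, the new score exceeds both $\tau_t$ and $x_1$, so the step is a swap. If moreover $\tau_t<x_1$, the number of scores above $x_1$ grows from a value below $C$. This happens at most $C$ times. Thus $\Psi_T-\Psi_0$ is at most the number of hits plus $K+C$. □

**Lemma 2.** *Fix $t$, write $g=g_t$, and omit the index $t-1$. Let $f_j$ be the density of $X_j$, so that $\sum_jf_j=-\mu'$. Let $S_j$ count the files other than $g,j$ whose scores exceed $X_j$. Suppose that pairs of hash values have joint density at most 2, and that*
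$$\Pr(S_j=C-1\mid U_g,U_j)\le A_j(X_j).$$
*Then, for every interval $I$,*
$$\Pr(\text{swap at }t,\ \tau_t\in I)\le2\sum_{j\ne g}\int_I\delta_t(x)f_j(x)A_j(x)\,dx.\tag{4}$$

*Proof.* At a swap, the evicted file $j$ satisfies $X_j=\tau_t$, $X_g\in(X_j-1,X_j)$ and $S_j=C-1$. Integrate over $(U_g,U_j)$ and sum over $j$. □

We can now analyze Algorithm 1.

**Theorem 1.** *With the tilted hash, each step is a swap with probability $O(1/\eta)$, whatever the counts. For $T\ge CL$ and $\eta=\sqrt{T/(CL)}$,*
$$\mathbb ER_T=O(\sqrt{CLT}).$$
*In particular, triangular noise gives the optimal regret $O(\sqrt{CT})$.*

*Proof.* Fix a step, and put
$$p_l(x)=\Pr(X_l>x),\qquad v(x)=\sum_{l=1}^Np_l(x)(1-p_l(x)),\qquad\Delta(x)=|\mu(x)-C|.$$
Apply Proposition 1 with thresholds $p_l(x)$ at $x=X_j$, and with $s=C-1$. Omitting two files lowers $v$ by at most $1/2$, and we have $D\ge\Delta-1$. In Lemma 2 we may therefore take
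$$A_j=O(\Delta^{-2})\ \text{ if }\Delta\ge v/2+2,\qquad A_j=O\big(1/(1+v)\big)\ \text{ otherwise}.$$

Choose $x^*$ with $\mu(x^*)=C$, and let $v^*=v(x^*)$. All the $p_l$ are nonincreasing and $p(1-p)$ is 1-Lipschitz, so $|v-v^*|\le\Delta$. Consequently, $\Delta<v/2+2$ implies both $\Delta<v^*+4$ and $1+v^*\le3(1+v)$.

Substituting $z=\mu(x)-C$ in (4) bounds the swap probability by
$$O(1/\eta)\left(\int_{|z|\ge2}\frac{dz}{z^2}+\frac{2v^*+8}{1+v^*}\right)=O(1/\eta).$$
Lemma 1 now gives $\mathbb ER_T=O(C\eta L+T/\eta)$. □

*Finite precision.* The cache trajectory depends on the noise only through the integers $\lfloor\eta(\gamma_i-\gamma_j)\rfloor$. By the bound on pair densities, with probability at least $1-1/T$, all the numbers $h_j$ and $\eta(\gamma_i-\gamma_j)$ with $i\ne j$ are at distance at least $(NT)^{-O(1)}$ from the integers. On this event, $O(\log(NT))$ bits of each of the ten random numbers reproduce the trajectory. Rounding therefore adds at most one to the expected regret.

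*Compressed counts.* The swap bound holds for every count vector, so it also applies to a Misra–Gries summary with $s$ counters [16]. There, a request either increments its own estimate or lowers some estimates, and the final error is at most $T/(s+1)$ per file. The potential $\Psi$ still grows only at hits and swaps. The regret bound thus increases by only $CT/(s+1)$. Besides its counters and seed, the policy needs to remember only the $C$ files with the largest noise.

We next consider what follows from independence alone.

**Theorem 2.** *Every $k$-wise independent hash gives $\mathbb ER_T=O(C\eta L+\kappa T/\eta)$, where we may take*

*(a) $\kappa=1+\sqrt{C/k}$ if $k\ge4$;*

*(b) $\kappa=1+\min\{N,\ \eta^{1/3},\ \eta^{1/2}C^{-1/4}\}$ if $k\ge2$.*

The proof is in Appendix A. Part (a) compares the rank of a near-tie with a smoothed version of its rank under full independence. Part (b) counts swaps over the whole trace, because pairwise independence says nothing about the rank once two files are fixed.

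Define
$$\kappa_k=\begin{cases}\min\{N,(T/(CL))^{1/5}\},&k=2,3,\\[2pt] 1+\sqrt{C/k},&k\ge4.\end{cases}$$
For $T\ge CL$, the choice $\eta=\sqrt{\kappa_kT/(CL)}$ gives
$$\mathbb ER_T=O\big(\sqrt{\kappa_kCLT}\big).\tag{5}$$
These are the upper bounds in the first two rows of Table I.

If $CL\le T\le C^2L$, we can instead take $\eta=\sqrt{T/(CL)}\le\sqrt C$. Part (b) then gives $\kappa\le2$, so pairwise independence already yields regret $O(\sqrt{CLT})$. The simulations in [1] mostly use $C=100$ and $T=10^4$, which lie in this range.

## V. Worst-Case Traces

We now show that (5) is tight for long horizons, even if the learning rate is chosen with knowledge of the hash family.

**Theorem 3.** *There is an absolute constant $c_1$ with the following property. Fix any atomless noise distribution and $k\ge2$. Suppose that $T\ge c_1C^6L$ if $k\le3$, and that $T\ge c_1C^4L$ if $k\ge4$. Then there is a $k$-wise independent hash such that, for every $\eta>0$, some trace gives*
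$$\mathbb ER_T=\Omega\big(\sqrt{\kappa_kCLT}\big).$$

The proof, in Appendix B, uses two periodic traces. Let
$$w=\eta\,\big(G(1/4)-G(3/4)\big)$$
be the interquartile range of the scaled noise. The first trace is costly when $w$ is large, and the second when $w$ is small.

### A. A loop that fits in the cache

**Lemma 3.** *With independent noise, cycling through $C$ files gives $\mathbb ER_T\ge\min\{T,CwL/3\}/8$. On this trace, $R_T\ge0$ for every noise vector.*

*Proof.* The best static cache hits on every request, so $R_T$ is the number of misses. Put
$$w'=\eta\big(G(C/(N-C))-G(3/4)\big).$$
Then $w'\ge w$ in general. For exponential noise, $w=\eta\ln3$ and $w'=\eta\ln\frac{3(N-C)}{4C}\ge wL/3$.

The number of unrequested files with $U_j\le C/(N-C)$ is binomial with integer mean $C$. It is therefore at least $C$ with probability at least $1/2$. Independently, a given requested file has $U_j>3/4$ with probability $1/4$. When both events occur, that file misses whenever its previous count is at most $w'$. At least $\min\{T,Cw'\}$ requests have such a previous count. □

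### B. A loop that exceeds the cache

**Lemma 4.** *Let $1\le d\le C$ and $d<M\le N-C$. Among $M$ given files, let $B$ be the event that the $d$-th and $(d+1)$-th largest values of $\eta\gamma_j$ differ by less than one. Then some trace gives*
$$\mathbb ER_T\ge\tfrac12\Pr(B)\,\lfloor T/(M+2C)\rfloor.$$

*Proof.* Call the $M$ files ordinary, and choose $C-d$ other files, called pinned. A round consists of two passes through the pinned files followed by one pass through the ordinary files. The comparison cache holds the pinned files and $d$ ordinary files. Any steps left after the last full round request a file in that cache.

An uncached file cannot enter before it is requested. Hence FTPL gets at most $C-d$ hits in the first pass and at most $C$ in the other two together. The comparison cache attains both numbers. Every round therefore has nonnegative regret, and the regret is at least one if some pinned file is uncached when the round starts.

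Let $u$ and $v$ be the ordinary files of ranks $d$ and $d+1$. Suppose that $B$ holds, that $v$ is requested before $u$, and that all pinned files are cached when the round starts. Then $v$ is uncached, so the pinned files outrank $v$. After two passes they also outrank $u$.

Only the top $d$ ordinary files can hit in the last pass. When $u$ is requested, it is outranked by the pinned files, by $d-1$ ordinary files, and by $v$. It misses, so the round again has regret at least one.

Finally, either the forward or the reverse order of the ordinary files puts $v$ before $u$ on at least half of the probability of $B$. □

## VI. Conclusions

To guarantee optimal regret for FTPL caching through independence alone, the degree of independence must be proportional to the cache size. Four-wise independence restores the $\sqrt T$ rate but can lose a factor $C^{1/4}$. Both losses come from near-ties that concentrate at the cache boundary, and four shared random tilts remove this concentration.

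Our lower bounds concern the worst $k$-wise independent family. They do not show that any particular standard hash fails. We also leave open the exact rates for horizons between $C^2L$ and the thresholds in Theorem 3.

## References

[1] X. Zhang, S. Alouf, and G. Neglia. Memory-efficient online caching policies with regret guarantees. In *IFIP Networking*, 2025.

[2] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis. Learning to cache with no regrets. In *IEEE INFOCOM*, 2019.

[3] R. Bhattacharjee, S. Banerjee, and A. Sinha. Fundamental limits on the regret of online network-caching. *Proc. ACM Meas. Anal. Comput. Syst.*, 4(2), 2020.

[4] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3), 2005.

[5] S. Mukhopadhyay and A. Sinha. Online caching with optimal switching regret. arXiv:2101.07043, 2021.

[6] N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis. Optimistic no-regret algorithms for discrete caching. *Proc. ACM Meas. Anal. Comput. Syst.*, 6(3), 2022.

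[7] M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 22(3), 1981.

[8] P. Indyk. A small approximately min-wise independent family of hash functions. *J. Algorithms*, 38(1), 2001.

[9] M. Pătraşcu and M. Thorup. On the k-independence required by linear probing and minwise independence. In *ICALP*, 2010. Full version: arXiv:1302.5127.

[10] H. Wang. Limited independence suffices for large-k min-wise hashing. arXiv:2607.10255, 2026.

[11] M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis, and J. Wortman Vaughan. Oracle-efficient online learning and auction design. *J. ACM*, 67(5), 2020.

[12] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4), 1992.

[13] P. Gopalan, D. M. Kane, and R. Meka. Pseudorandomness via the discrete Fourier transform. In *FOCS*, 2015.

[14] I. Benjamini, O. Gurel-Gurevich, and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

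[15] R. Boppana, J. Håstad, C. H. Lee, and E. Viola. Bounded independence versus symmetric tests. *ACM Trans. Comput. Theory*, 11(4), 2019.

[16] J. Misra and D. Gries. Finding repeated elements. *Sci. Comput. Program.*, 2(2), 1982.

[17] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

## Appendix

### A. Proof of Theorem 2

Let $\varphi=\bar F$ for exponential noise, and let $\varphi(y)=\mathbf 1\{y<1\}$ for triangular noise. In both cases $\varphi$ is nonincreasing, $\bar F\le\varphi\le1$, and $f\le2\sqrt{\bar F\varphi}$. Define
$$m(x)=\sum_j\varphi\big((x-n_{T,j})/\eta\big).$$
Cauchy–Schwarz and direct integration give, for every $t$,
$$\mu_t\le m,\qquad-\mu_t'\le\frac2\eta\sqrt{\mu_tm}\le\frac{2m}\eta,\qquad\int_{x_1-1}^\infty m(x)\,dx\le T+C\eta.\tag{6}$$
By Lemma 1, it suffices to bound $\mathbb EK$.

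**Part (a).** Let $r$ be the largest even integer not exceeding $\min\{k-2,2C\}$. Then $r\ge2$ and $\sqrt{C/r}=O(1+\sqrt{C/k})$.

Use the notation of Lemma 2. Condition on $(U_g,U_j)$, and write $x=X_j$ and $\mu=\mu_{t-1}(x)$. The variable $S_j$ is a sum of $r$-wise independent indicators, with mean in $[\mu-2,\mu]$ and variance at most $\mu$. Chebyshev's inequality gives
$$\Pr(S_j=C-1)\le\frac{4\mu}{(\mu-C)^2}\qquad\text{if }|\mu-C|\ge2.\tag{7}$$

*Region $\mu\ge3C$.* Here we may take $A_j=9/\mu$. Since $\mu_t\le\mu_{t-1}+1\le2\mu_{t-1}$, we have
$$\delta_t/\sqrt{\mu_{t-1}}\le3\big(\sqrt{\mu_t}-\sqrt{\mu_{t-1}}\big).$$
By (4) and (6), this region contributes to $\mathbb EK$ at most
$$O(1/\eta)\int_{x_1}^\infty\sqrt m\,\sum_t\big(\sqrt{\mu_t}-\sqrt{\mu_{t-1}}\big)\,dx=O(T/\eta+C).$$

*Region $\mu<3C$.* We use Fourier smoothing, a standard tool for limited independence (see, e.g., [17]). Let $S_j'(x)$ be the fully independent version of $S_j$, and let $Z=S_j'-\mathbb ES_j'$.

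For $\lambda=\sqrt{r/(3C)}\le1$, we have $\mathbb Ee^{\pm\lambda Z}\le e^{3C\lambda^2}=e^r$. Since $r$ is even,
$$\mathbb EZ^r/r!\le\lambda^{-r}\,\mathbb E\cosh(\lambda Z)\le(e/\lambda)^r.$$
The first $r$ moments of $S_j$ and $S_j'$ agree. Taylor's theorem therefore gives
$$\big|\mathbb Ee^{\mathrm i\theta S_j}-\mathbb Ee^{\mathrm i\theta S_j'}\big|\le2(e|\theta|/\lambda)^r\le2^{1-r}\qquad\text{for }|\theta|\le\omega:=\frac{\lambda}{2e}.$$

Consider the Fejér kernel
$$\psi(s)=\frac1\omega\int_{-\omega}^{\omega}\Big(1-\frac{|\theta|}\omega\Big)e^{\mathrm i\theta(s-C+1)}\,d\theta=\left(\frac{\sin(\omega(s-C+1)/2)}{\omega(s-C+1)/2}\right)^2.$$
It is nonnegative, with $\psi(C-1)=1$ and $\sum_{s\in\mathbb Z}\psi(s)=O(1/\omega)$. Thus $\Pr(S_j=C-1)\le\mathbb E\psi(S_j')+2^{1-r}$. Combining this with (7), we may take
$$A_j(x)=\mathbb E\psi(S_j'(x))+\min\Big\{2^{1-r},\frac{12C}{(\mu-C)^2}\Big\}.$$
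This remains valid for $|\mu-C|<2$, because the last fraction then exceeds one.

For each $s$,
$$\sum_{j\ne g}\int f_j(x)\Pr(S_j'(x)=s)\,dx\le1,$$
since at most one of the independent scores has exactly $s$ others above it. The first term of $A_j$ therefore contributes $O(1/\omega)$ to $\sum_j\int f_jA_j$. The substitution $z=\mu(x)-C$ shows that the second contributes $O(\sqrt{C2^{-r}})$. Both are $O(\sqrt{C/r})$.

Since $\delta_t\le2/\eta$, this region contributes $O(T\sqrt{C/r}/\eta)$ to $\mathbb EK$. This proves (a).

**Part (b).** Taking $A_j=1$ in (4) gives $\mathbb EK=O(NT/\eta)$. For the other two bounds, fix an integer $\ell\ge x_1$ and write $m=m(\ell)$. We count the swaps with $\tau_t\in(\ell,\ell+1)$, which we call swaps at level $\ell$. Almost surely, no score is an integer.

Let $Y_t(x)$ be the number of scores $X_{t,j}$ above $x$. It is nondecreasing in $t$ and has mean $\mu_t(x)$. For $x\ge\ell$, its variance is at most $m$. At a swap at level $\ell$,
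$$Y_{t-1}(\ell+1)<C\le Y_{t-1}(\ell),\tag{8}$$
and the requested file's score crosses either $\ell$ or $\ell+1$.

*Many swaps create quadratically many near-ties.* For a fixed set $J$ of steps, let $s_J$ count its swaps at level $\ell$, and put
$$P_J=\sum_{t\in J}\mathbf 1\{|X_{t-1,g_t}-\ell|<1\}\cdot\#\{j\ne g_t:\ell<X_{t-1,j}<\ell+1\}.$$
Before the $i$-th such swap that crosses $\ell$, we have $Y(\ell)\ge C+i-1$. By (8), this step contributes at least $i$ to $P_J$.

Before the $i$-th from last such swap that crosses $\ell+1$, we have $Y(\ell+1)\le C-i$. At least $i$ cached files then lie in $(\ell,\ell+1)$, so this step also contributes at least $i$.

Hence $P_J\ge s_J$ and $P_J\ge s_J^2/4$. By Cauchy–Schwarz,
$$\mathbb Es_J\le\min\Big\{\mathbb EP_J,\ 2\sqrt{\Pr(s_J>0)\,\mathbb EP_J}\Big\}.\tag{9}$$
Let $\nu_t=\mu_t(\ell)+\mu_t(\ell+1)$. The indicator in $P_J$ has mean $\nu_t-\nu_{t-1}\le1$. Pairwise independence and (6) give
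$$\mathbb EP_J\le\frac{2m}\eta\sum_{t\in J}(\nu_t-\nu_{t-1}).\tag{10}$$

*Grouping the steps.* Fix $\Delta\ge\max\{1,2m/\eta\}$, and let $z_t=\nu_{t-1}/2-C$. This sequence is deterministic and nondecreasing. Define
$$J_0=\{t:|z_t|<\Delta\},\qquad J_q=\{t:2^{q-1}\Delta\le|z_t|<2^q\Delta\}\quad(q\ge1).$$
Telescoping (10) gives $\mathbb EP_{J_q}\le10\cdot2^q\Delta m/\eta$ for all $q\ge0$.

By (6), both $\mu_{t-1}(\ell)$ and $\mu_{t-1}(\ell+1)$ are within $\Delta/2$ of $C+z_t$. Suppose that a swap at level $\ell$ occurs with $z_t\ge2^{q-1}\Delta$, where $q\ge1$. At the first step satisfying this inequality, monotonicity and (8) give $Y_{t-1}(\ell+1)<C$. Its mean, however, is at least $C+2^{q-2}\Delta$.

Likewise, a swap with $z_t\le-2^{q-1}\Delta$ forces $Y_{t-1}(\ell)\ge C$ at the last such step, where its mean is at most $C-2^{q-2}\Delta$. Chebyshev's inequality at these two fixed steps gives
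$$\Pr(s_{J_q}>0)\le32m/(2^q\Delta)^2.$$
Summing (9) over $q$, the expected number of swaps at level $\ell$ is
$$O\left(\frac m{\sqrt{\Delta\eta}}+\mathbf 1\{J_0\ne\emptyset\}\min\Big\{\frac{\Delta m}\eta,\sqrt{\frac{\Delta m}\eta}\Big\}\right).\tag{11}$$

*Choice of $\Delta$.* Take $\Delta=\max\{\Delta_0,2m/\eta\}$ with $\Delta_0\ge1$. If $\Delta=2m/\eta$, the second term of (11) is $O(m/\eta)$. We use two values of $\Delta_0$:

- With $\Delta_0=\eta^{1/3}$, the bound (11) is $O(m\eta^{-2/3})$.
- For $C\ge4$, take $\Delta_0=\sqrt C/2$. If $\Delta=\Delta_0$ and $J_0$ is nonempty, then $m\ge C-\Delta\ge C/2$. Hence (11) is $O(m/\eta+mC^{-1/4}\eta^{-1/2})$. For $C<4$, this bound follows from the previous one.

Finally, (6) gives $\sum_{\ell\ge x_1}m(\ell)\le T+C\eta$. Summing over the levels proves (b). □

### B. Proof of Theorem 3

We need $k$-wise independent bits whose sum often takes a prescribed value. Atoms of the order below are known to occur [15], and this order is optimal at the center [14]. We include a proof because we must choose the location.

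**Lemma 5.** *Let $n\ge2k$ and $\beta(s)=\binom ns2^{-n}$. For each $s\in\{0,\dots,n\}$, there are $n$ fair, $k$-wise independent bits whose sum equals $s$ with probability $\Omega(\beta(s)\sqrt{n/k})$.*

*Proof.* Let $Q$ be a real polynomial of degree at most $k$ with $\sum_x\beta(x)|Q(x)|=1$. Put $H(\theta)=\sum_x\beta(x)Q(x)z^x$, where $z=e^{\mathrm i\theta}$. Then $|H|\le1$. Expanding $Q$ in falling factorials shows that
$$H(\theta)=\big((1+z)/2\big)^{n-k}P(z)$$
for a polynomial $P$ of degree at most $k$.

Let $\theta_0=\sqrt{k/n}$. For $|\theta|\le\theta_0$ we have $\cos(\theta/2)\ge e^{-\theta^2/4}$, so $|P(z)|\le e^{k/4}$. Interpolate $P$ at the points $z_j=e^{\mathrm ij\theta_0/k}$ for $0\le j\le k$. They satisfy $|z_j-z_l|\ge|j-l|\theta_0/(2k)$. For $|\theta|=u\theta_0\le\pi$ with $u\ge1$, Lagrange's formula gives
$$|P(z)|\le e^{k/4}\sum_{j=0}^k\frac{(4uk)^k}{j!(k-j)!}\le(28u)^k.$$
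Also $\cos(\theta/2)^{n-k}\le e^{-ku^2/16}$. Therefore
$$|H(\theta)|\le\min\big\{1,(28ue^{-u^2/16})^k\big\}\le28ue^{-u^2/16}.$$
Fourier inversion now gives $\beta(s)|Q(s)|\le c_2\theta_0$ for an absolute constant $c_2$.

Put $\alpha=\beta(s)/(c_2\theta_0)$. The functional $Q\mapsto\alpha Q(s)$ has norm at most one on the polynomials of degree at most $k$ in $L^1(\beta)$. By the Hahn–Banach theorem, there is a function $\chi$ with $|\chi|\le1$ such that $\sum_x\beta(x)\chi(x)Q(x)=\alpha Q(s)$ for all these polynomials. Hence
$$\pi(x)=\beta(x)(1-\chi(x))+\alpha\mathbf 1\{x=s\}$$
is a probability law with the same first $k$ moments as $\beta$, and $\pi(s)\ge\alpha$.

Draw a sum from $\pi$, and then a uniformly random bit vector with that sum. The matching factorial moments show that any $j\le k$ bits all equal one with probability $2^{-j}$. □

**Reduction.** Put $w_*=\sqrt{\kappa_kT/(CL)}$. It suffices to construct a $k$-wise independent hash, and to choose $d$ and $M\le T-2C$ in Lemma 4, so that at $w=w_*$,
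$$\frac{\Pr(B)}{M+2C}=\Omega(\kappa_k/w_*).\tag{12}$$
Indeed, mix this hash with a fully independent one, using each with probability $1/2$. The mixture is still $k$-wise independent.

If $w\le w_*$, the event $B$ only grows, and Lemma 4 gives regret $\Omega(\kappa_kT/w_*)$. If $w>w_*$, Lemma 3 gives regret $\Omega(CLw_*)$, since $CLw_*\le T$. Both quantities are $\Omega(\sqrt{\kappa_kCLT})$.

In the constructions below, $w=w_*$, and files other than the $M$ chosen ones receive independent hash values.

**Case 1: $4\le k\le C/4$ and $C$ exceeds a large absolute constant.** Here $w_*\ge C^{3/2}$. We wait for a near-tie to occur by chance, and then use Lemma 5 to move it to the cache boundary.

Divide $[1/4,3/4]$ into $\lceil\sqrt C\rceil$ equal windows. On one of them, with left endpoint $u$, the function $\eta G$ varies by at most $w_*/\sqrt C$. Take $d=C$ and $M=\lceil C/u\rceil\in[4C/3,4C]$.

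Draw independent uniform values $V_1,\dots,V_M$. Call a file *outer* if its value lies outside $[1/4,3/4]$. Let $n$ count the outer files, $a$ the values in $[1/4,u)$, and $\nu$ the values in the chosen window. Then
$$\mathbb En\ge2C/3,\qquad\mathbb E(n/2+a)=Mu\in[C,C+1],\qquad\sqrt C/2\le\mathbb E\nu\le2\sqrt C.$$
By Chebyshev's inequality, with probability at least $1/2$,
$$n\ge C/2,\qquad|n/2+a-C|\le3\sqrt C,\qquad\sqrt C/4\le\nu\le3\sqrt C.\tag{13}$$

Condition on which files fall in each region, with (13) satisfied. The values $\eta G(V_j)$ of the window files are i.i.d. Their range is covered by at most $2w_*/\sqrt C$ cells of length less than one. The probability of a collision is smallest when the cells are equally likely. By the birthday bound, two values share a cell with probability $\Omega(C^{3/2}/w_*)$.

When this happens, choose two consecutive window files whose scaled noises differ by less than one. Let $a'$ window files rank ahead of them, and put $s=C-1-a-a'$. By (13), $|s-n/2|\le6\sqrt C$, so $\beta(s)=\Omega(1/\sqrt n)$. Give the outer files bits from Lemma 5 with target $s$. In all other cases, give them independent fair bits.

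An outer file now receives a fresh uniform value $U_j$ in $(0,1/4)$ if its bit is one, and in $(3/4,1)$ otherwise. Every other file keeps $U_j=V_j$. Given $V$, any $k$ outer files receive independent uniform values in the outer region. Thus $U$ is a $k$-wise independent hash.

If the bits sum to $s$, exactly $C-1$ files rank ahead of the chosen pair. Therefore
$$\Pr(B)=\Omega\big(C^{3/2}/(w_*\sqrt k)\big),$$
which proves (12).

**Case 2: all other $k\ge4$.** Now $\kappa_k=O(1)$, and we use independent noise. If $L=1$, the general lower bound in Section II proves the theorem directly. For exponential noise, take $d=C$ and $M=2C$. The gap between ranks $C$ and $C+1$ is exponential with mean $\eta/C\le w_*/C$. Since $w_*\ge C$, we get $\Pr(B)=\Omega(C/w_*)$, which proves (12).

**Case 3: $k=2,3$.** We construct a 3-wise independent hash. The device of cancelling correlations by mixing equal signs with balanced signs comes from [9].

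For $c_1\ge8^5$, we have $\kappa_k\ge8C$ and $w_*\ge\kappa_k^3$. Take $d=1$, and let $M$ be the largest even integer not exceeding $\kappa_k/2$. Then $M\ge\max\{4C,\kappa_k/4\}$ and $M\le N-C$. Put $q=2\lceil2w_*\rceil\ge4M^3$.

Draw $Z_j$ uniformly from $[q]$ and $\xi_j$ uniformly from $(0,1)$, all independently. Set
$$U_j=\frac12-\sigma_j\,\frac{Z_j-\xi_j}{2q},$$
where the signs $\sigma_j\in\{\pm1\}$ are drawn as follows, given $Z$:

1. If exactly one pair of files has equal $Z$-values, draw three independent fair signs. Give one to each file of the pair and the third to all other files.
2. If all $Z$-values differ, use a uniformly random balanced sign vector with probability $\rho$, and independent fair signs otherwise.
3. In the remaining cases, use independent fair signs.

Fix three files $a,b,c$ and condition on $Z_a,Z_b,Z_c$. The law of the signs is invariant under a global flip, so products of one or three signs have mean zero. It remains to make $\mathbb E\sigma_a\sigma_b$ vanish.

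If two of the three values coincide, either rule 3 applies, or rule 1 applies with a pair containing $a$ or $b$. In both cases the mean is zero.

If the three values differ, let $\pi_1$ be the conditional probability that rule 1 applies with a pair avoiding $a$ and $b$. Let $\pi_0$ be the conditional probability of rule 2. By symmetry, neither depends on the three files or on their values. A union bound gives $\pi_1\le\binom M2/q\le1/(8M)$ and $\pi_0\ge1/2$. We have
$$\mathbb E\sigma_a\sigma_b=\pi_1-\frac{\rho\,\pi_0}{M-1},$$
which vanishes for $\rho=(M-1)\pi_1/\pi_0\le1$. The hash is therefore 3-wise independent.

Rule 1 applies with probability at least $\binom M2/(2q)$, and the repeated value is then uniform on $[q]$. With a positive sign, the values $1,\dots,q/2$ correspond to cells partitioning $[1/4,1/2]$. The total variation of $\eta G$ over these cells is at most $w_*\le q/4$. Hence it varies by less than one on at least $q/4$ of them.

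Independently, with probability $1/8$, the pair has positive signs and all other files have negative signs. The pair then occupies ranks one and two. Consequently,
$$\Pr(B)\ge\frac1{64q}\binom M2=\Omega(M^2/w_*).$$
Since $M\ge\max\{4C,\kappa_k/4\}$, this proves (12) and completes the proof. □
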